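# Selfish routing on merging networks with supply and demand constraints: the limits of essential uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toso, Frasca and Kibangou introduced a routing game based on the cell transmission model. On parallel networks, its Wardrop equilibria have a closed form and generically share one travel time. This paper determines what remains of these properties when routes split only at the origin but may merge, two at a time, under Daganzo's priority rule. For almost all parameter values, a network with $M$ merges has at most $2^{M+1}-1$ equilibrium travel times. A freeway with $M$ on-ramps attains this bound on an open set of parameters. On merging networks, the least flow transferred by an equilibrium is computable in polynomial time. The greatest such flow is NP-hard to approximate within a factor $2^N$, where $N$ is the number of routes and data are encoded in binary.

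**Index Terms:** Transportation networks, Wardrop equilibrium, cell transmission model, computational complexity.

## I. Introduction

In classical non-atomic routing games, link costs increase with flow, and all Wardrop equilibria have the same travel time. This property is called *essential uniqueness*. It allows a planner to speak of the outcome of selfish routing.

Congested roads behave differently: they become slower as they carry less flow. Toso, Frasca and Kibangou [1] account for this by giving each link the supply and demand functions of the cell transmission model (CTM). They solve the resulting game on parallel networks and recover essential uniqueness. They also show that the equilibrium may be *partially transferring*, leaving traffic at the origin although the network could carry it. They leave the analysis of other topologies open.

We study the extension in which routes may merge. Each route still has its own entry link, so the entry and exit rules of [1] apply unchanged and no diverge model is needed. These networks have linearly independent routes, a particularly well-behaved class in the classical theory [2]. In the CTM game, however, each merge can double the number of equilibrium travel times.

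### A. Contribution

We prove three results for merging networks with one origin, one destination and Daganzo's two-way priority merges.

First, we extend the formula of [1] for the untransferred flow. Partially transferring equilibria exist exactly when the exogenous flow exceeds a threshold, which is computable in polynomial time (Theorem 1).

Second, we determine exactly how far essential uniqueness can fail. For almost all parameters, $M$ merges allow at most $2^{M+1}-1$ equilibrium travel times (Theorem 2). The case $M=0$ is essential uniqueness. For every $M\ge1$, the bound is attained on an open set of parameters (Theorem 3). A lower bound of $2^M$ holds for every continuous merge rule that wastes no supply (Proposition 1).

Third, unless P = NP, the test of [1] for the existence of a fully transferring equilibrium has no efficient extension. It is NP-hard to distinguish games with such an equilibrium from games whose equilibria all transfer less than a fraction $2^{-N}$ of the exogenous flow (Theorem 4).

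### B. Related work

Daganzo [3] showed on two-route networks that a short congested route can block the origin while an alternative stays empty. Smith, Huang and Viti [4] study steady-state equilibria with bounded queue storage. Krichene et al. [5] study parallel links with horizontal queues but no supply and demand mechanism. Their game has several equilibria, and the best one can be found in quadratic time.

Non-uniqueness caused by a merge is known from small examples in dynamic assignment, notably that of Nie [6]; see also [7]. To our knowledge, the sharp count and the complexity results below are new.

With unbounded point queues, steady states solve a linear program whenever the inflow does not exceed the min-cut capacity [8]. With spillback, queues may grow without bound even at such inflows [9]. The merge rule we use is due to Daganzo [10].

### C. Paper organization

Section II defines the game and restates it in terms of flows and delays. Section III treats the least transferring equilibrium. Section IV proves the upper bound. Section V gives the matching construction and the hardness result, and Section VI concludes.

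## II. Network modeling

A *merging network* $\mathcal G$ is a finite acyclic directed multigraph with an origin and a destination, in which every link lies on a route between them. Every other node has one outgoing link and either one or two incoming links. In the latter case, the node is a *merge*. The destination is not counted as a merge.

Let $M$ be the number of merges and $N$ the number of routes. Each route is determined by its first link, called its *entry link*. Parallel networks are the case $M=0$.

### A. Links and junctions

Link $l$ has length $L_l$, free-flow speed $v_l$, capacity $c_l$ and jam density $\bar x_l>c_l/v_l$, all positive. At density $x_l\in[0,\bar x_l]$, its demand and supply are

$$d_l=\min\{v_lx_l,c_l\},\qquad s_l=\min\{c_l,w_l(\bar x_l-x_l)\},\qquad w_l=\frac{c_l}{\bar x_l-c_l/v_l}.$$

We write $t_l=L_l/v_l$ for its free-flow time and $K_l=L_l\bar x_l$ for its storage. Every positive triple $(c_l,t_l,K_l)$ with $K_l>c_lt_l$ is realized by some link. The free-flow time of route $p$ is $t_p=\sum_{l\in p}t_l$.

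The links $l,l'$ entering a merge have positive priorities with $\alpha_l+\alpha_{l'}=1$. If their successor has supply $s$, the outflow of $l$ is

$$f_l=\min\bigl\{d_l,\ \max\{\alpha_ls,\ s-d_{l'}\}\bigr\},\tag{1}$$

and symmetrically for $l'$. The two outflows add up to $\min\{d_l+d_{l'},s\}$. Distinguishing which demands are met shows that (1) is equivalent to $f_l\le d_l$, $f_{l'}\le d_{l'}$, $f_l+f_{l'}\le s$ and

$$f_k<d_k\ \Longrightarrow\ f_l+f_{l'}=s\ \text{ and }\ f_k\ge\alpha_ks,\qquad k\in\{l,l'\}.\tag{2}$$

A node with one incoming link is the case $\alpha_l=1$, $d_{l'}=0$.

### B. Traffic assignments and equilibria

An exogenous flow $\Phi>0$ is split by a routing vector $R\ge0$ with $\sum_pR_p=1$. As in [1], the entry link $e$ of route $p$ receives $\min\{\Phi R_p,s_e\}$, and a link entering the destination discharges its demand.

A pair $(R,x)$ is a *traffic assignment* if every link has equal inflow and outflow, denoted $f_l$. The travel time of link $l$ is $\tau_l=L_lx_l/f_l$, or $t_l$ if the link is empty. Travel times add along routes.

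**Definition 1.** A traffic assignment is a *Wardrop equilibrium* (WE) with travel time $T$ if every route takes at least $T$, with equality when $R_p>0$. It is *fully transferring* if the flow reaching the destination is $\Phi$, and *partially transferring* otherwise.

**Example 1.** Links 1 and 2 leave the origin and merge, with equal priorities, into link 3, which ends at the destination. Link 4 is a direct route. In kilometres, hours and vehicles, let $v_l=40$ and

$$L=(2,12,2,20),\quad c=(1500,1500,1000,1500),\quad \bar x=(187.5,187.5,125,187.5).$$

The min-cut capacity is 2500. For $\Phi=1400$, the following are all WEs.

| $\Phi R$ | $x$ | Travel time | Transferred flow |
|---|---|---|---|
| $(1400,0,0)$ | $(87.5,\ 0,\ 25,\ 0)$ | 13.5 min | 1000 |
| $(1150,250,0)$ | $(112.5,\ 6.25,\ 25,\ 0)$ | 21 min | 1000 |
| $(500,500,400)$ | $(112.5,\ 18.75,\ 25,\ 10)$ | 30 min | 1400 |

Vehicles that avoid the queue by taking link 2 reduce the outflow of link 1. This slows link 1 and thereby justifies their choice.

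### C. Flows and delays

Let $q_l=\tau_l-t_l$ be the *delay* of link $l$, and set

$$D_l(f)=K_l\Bigl(\frac1f-\frac1{c_l}\Bigr),\qquad D_l(0)=\infty.$$

A link is *queued* if $q_l>0$, and *full* if $q_l=D_l(f_l)$. A full link has positive flow, and it is queued unless $f_l=c_l$.

A *branch* consists of a link and all links upstream of it. A *pair* is the union of the two branches entering a merge. A *subnetwork* is a branch, a pair, or $\mathcal G$ itself. Its routes are those whose entry links it contains. Removing the last link of a branch leaves a branch, a pair, or nothing.

The next definition also allows an auxiliary wait $h_p$ before entering route $p$.

**Definition 2.** A *state* of a subnetwork $H$ at *level* $\lambda\in\mathbb R$ consists of real numbers $f_l,q_l$ for its links and $h_p$ for its routes, such that:

- **(S1)** Flow is conserved, $0\le f_l\le c_l$, $0\le q_l\le D_l(f_l)$, and $q_l=0$ if $f_l=0$.
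- **(S2)** If $l$ is queued, then its successor, if in $H$, is full. If moreover $l$ merges with $l'\in H$, then $f_l\ge\alpha_l(f_l+f_{l'})$.
- **(S3)** $h_p\ge0$, with equality unless the entry link of $p$ is full.
- **(S4)** $t_p+h_p+\sum_{l\in p\cap H}q_l\ge\lambda$, with equality if the entry link of $p$ has positive flow.

The *flow* of the state is the total flow on the last links of $H$. The state is *free* if none of these links is queued, *blocked* if some entry link is full, and *proper* if $h=0$.

A state restricts to a state of any smaller subnetwork, with the level reduced by the delays of the downstream links removed. Conversely, states at matching levels can be joined whenever (S1) and (S2) hold at the junction.

**Lemma 1.** *The flows and delays of the WEs with travel time $T$ are exactly the proper free states of $\mathcal G$ at level $T$ that either have flow $\Phi$, or are blocked and have flow less than $\Phi$.*

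*Proof.* Consider a traffic assignment and a link that ends at the destination or whose successor has positive supply. If it is nonempty, it has positive flow and hence positive supply. If it is empty, its supply is $c_l$. By induction from the destination, all supplies are positive, and $f_l=0$ only on empty links.

Substitute $x_l=f_l(t_l+q_l)/L_l$ and use $1/v_l+1/w_l=\bar x_l/c_l$. The inequality $f_l\le\min\{d_l,s_l\}$ becomes the bounds in (S1). Moreover, $f_l<d_l$ exactly when $l$ is queued, and $f_l=s_l$ exactly when $l$ is full. Thus (2) becomes (S2), and the exit rule says that the state is free.

The entry rule says that $\Phi R_p\ge f_e$, with equality unless the entry link $e$ is full. A routing vector with this property exists precisely in the two cases stated. It satisfies $R_p>0$ exactly when $f_e>0$, so the Wardrop condition becomes (S4). The same substitution turns each such state into a WE. ∎

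For a set $S$ of routes, let $z_H(S)$ be the maximum flow they can send through $H$. For the entry link $e$ of $p$, it is $c_e$ if $p\in S$ and zero otherwise. It adds over disjoint branches, and appending a link truncates it at that link's capacity. Define

$$F_H(\lambda)=z_H(\{p:t_p\le\lambda\}),\qquad F_H^-(\lambda)=z_H(\{p:t_p<\lambda\}).$$

Note that $F_H(\lambda)\le F_H^-(\lambda')$ when $\lambda<\lambda'$.

**Lemma 2.** *A state of $H$ at level $\lambda$ has flow at most $F_H(\lambda)$. If it is free, its flow is at least $F_H^-(\lambda)$.*

*Proof.* By (S4), only routes with $t_p\le\lambda$ carry flow, which gives the first bound.

The second bound adds over disjoint branches, so consider a free branch with last link $e$. If $f_e=c_e$, the bound holds. Otherwise $e$ is not full. If $e$ is the entry link of $p$, then $h_p=0$ and $\lambda\le t_p$, so $F_H^-(\lambda)=0$. If $e$ is not an entry link, the part upstream of it is free at level $\lambda$, and induction applies. ∎

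**Lemma 3.** *(a) If $F_H^-(\lambda)\le\varphi\le F_H(\lambda)$, then $H$ has a free state with level $\lambda$ and flow $\varphi$.*

*(b) If $H$ is a branch or a pair and $0<\varphi<F_H^-(\lambda)$, then $H$ has a state with level $\lambda$ and flow $\varphi$.*

*Proof.* We prove both statements by induction on $H$.

1. *The entry link $e$ of $p$.* If $\lambda\le t_p$, take $q_e=h_p=0$. Otherwise take $q_e=\min\{\lambda-t_p,D_e(\varphi)\}$ and $h_p=\lambda-t_p-q_e$. In case (a), we then have $\varphi=c_e$ and $q_e=0$.

2. *A union of branches $G_i$.* For (a), split $\varphi$ into flows lying in the intervals $[F^-_{G_i}(\lambda),F_{G_i}(\lambda)]$. For (b), split it by (1), with demands $F^-_{G_i}(\lambda)$ and supply $\varphi$. A branch whose demand is met has a free state. Any other branch has at least its priority share, so (S2) holds.

3. *A subnetwork $H'$ followed by a link $e$.* For (a), take $q_e=0$. If $\varphi<c_e$, then (a) applies to $H'$. If $\varphi=c_e$, then $e$ is full and any state of $H'$ with this flow and level will do. For (b), let $\lambda_0<\lambda$ be the least level with $F_{H'}(\lambda_0)\ge\varphi$. Take $q_e=\min\{\lambda-\lambda_0,D_e(\varphi)\}$ and a state of $H'$ with flow $\varphi$ at level $\lambda-q_e$. If $e$ is not full, this level is $\lambda_0$, and the state can be chosen free. ∎

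## III. The least transferring equilibrium

In [1], partial transfer is governed by the travel time $\tau_p^S$ of a route whose queue reaches the origin. With merges, this time depends on which other routes are used. We define its analogue as a least fixed point.

Fix a route $p=(e_1,\dots,e_n)$. For $i<n$, let $G_i$ be the branch merging with $e_i$, empty if there is none. Let $G_n$ be the union of the other branches entering the destination. Every route $r\ne p$ belongs to exactly one $G_{i(r)}$.

For a set $S\ni p$, let $u_i$ be the value of $z(S)$ on the branch ending with $e_i$. Put $g_n=\infty$ and, for $i<n$,

$$\sigma_i=\min\{g_{i+1},c_{e_{i+1}}\},\qquad g_i=\max\{\alpha_{e_i}\sigma_i,\ \sigma_i-z_{G_i}(S)\}.$$

Thus $u_i$ is the flow offered from upstream, and $g_i$ is the flow allowed from downstream. Let $\delta_i=D_{e_i}(g_i)$ if $u_i>g_i$, and $\delta_i=0$ otherwise. Define

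$$\lambda_i(S)=t_p+\delta_1+\dots+\delta_i,\qquad \Gamma_p(S)=\{p\}\cup\{r\ne p:\ t_r<\lambda_{i(r)}(S)\}.$$

Enlarging $S$ cannot decrease $u_i$ or increase $g_i$, so $\lambda_i$ and $\Gamma_p$ are monotone. The standard iteration from $\{p\}$ reaches a fixed point $S_p$ within $N$ steps. Moreover, $S_p\subseteq S$ whenever $\Gamma_p(S)\subseteq S$. Set

$$\tau_p^*=\lambda_n(S_p),\qquad \kappa_p=z_{\mathcal G}(S_p),\qquad T^*=\min_p\tau_p^*,\qquad \kappa=\min_p\kappa_p.$$

For rational data, these numbers are computable in polynomial time.

**Theorem 1 (Threshold for partial transfer).** *Consider any merging network.*

- *If $\Phi\le\kappa$, WEs exist and all are fully transferring.*
- *If $\Phi>\kappa$, there is a WE with transferred flow $\kappa$ and travel time $T^*$. No WE has a smaller transferred flow or a smaller travel time.*

The proof rests on the following lemma.

**Lemma 4.** *(a) A free state of $\mathcal G$ in which the entry link of $p$ is full has level at least $\tau_p^*+h_p$ and flow at least $\kappa_p$.*

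*(b) Some such state has level $\tau_p^*$ and flow $\kappa_p$.*

*Proof.* (a) Route $p$ carries flow, so $G_i$ is at level $\hat\lambda_i=t_p+h_p+\sum_{j\le i}q_{e_j}$. Let $y_i$ be the flow of $G_i$. Evaluate the quantities above at

$$S=\{p\}\cup\{r\ne p:t_r<\hat\lambda_{i(r)}\}.$$

By Lemma 2, $y_i\ge z_{G_i}(S)$ whenever $G_i$ is free.

First, $f_{e_i}\le g_i$, by downward induction. Indeed, the bound for $i+1$ gives $f_{e_i}+y_i\le\sigma_i$. If $G_i$ is free, then $f_{e_i}\le\sigma_i-z_{G_i}(S)$. Otherwise (S2) gives $f_{e_i}\le\alpha_{e_i}\sigma_i$.

Second, if $f_{e_i}<u_i$, then $e_i$ is full, and hence queued. This holds for $i=1$ by hypothesis. Suppose it holds for $i$ and that $e_{i+1}$ is not full. Then $e_i$ is not queued and $G_i$ is free, so $f_{e_{i+1}}\ge u_i+z_{G_i}(S)\ge u_{i+1}$.

Together, these facts give $q_{e_i}\ge\delta_i$, so $\hat\lambda_i\ge\lambda_i(S)+h_p$. Hence $\Gamma_p(S)\subseteq S$ and $S_p\subseteq S$, which proves the bound on the level. Since $e_n$ is not queued, the flow is at least $u_n+z_{G_n}(S)=z_{\mathcal G}(S)\ge\kappa_p$.

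(b) Evaluate at $S=S_p$, so that $z_{G_i}(S)=F^-_{G_i}(\lambda_i)$. Take $f_{e_i}=\min\{u_i,g_i\}$, $q_{e_i}=\delta_i$ and $h_p=0$. Since $u_1=c_{e_1}$, link $e_1$ is full.

For $i<n$, we have $f_{e_{i+1}}=\min\{u_i+z_{G_i}(S),\sigma_i\}$. Thus $f_{e_i}$ and $y_i:=f_{e_{i+1}}-f_{e_i}$ are the outflows (1) for demands $u_i,z_{G_i}(S)$ and supply $\sigma_i$. Put $y_n=z_{G_n}(S)$. Lemma 3 gives a state of $G_i$ with level $\lambda_i$ and flow $y_i$, which is free if $y_i=z_{G_i}(S)$.

It remains to check (S2) along $p$. Suppose $i<n$ and that $e_i$ or the last link of $G_i$ is queued. Its demand in the above split is then not met. By (2), it has its priority share, and $f_{e_{i+1}}=\sigma_i<u_i+z_{G_i}(S)$. Consequently either $f_{e_{i+1}}=c_{e_{i+1}}$ or $u_{i+1}>g_{i+1}$. In both cases $e_{i+1}$ is full. ∎

*Proof of Theorem 1.* By Lemmas 2 and 4(b), $\tau_p^*<\tau_r^*$ implies $\kappa_p\le\kappa_r$. Hence one route attains both minima, and there is a free blocked state with level $T^*$ and flow $\kappa$.

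By Lemma 4(a), every free state at a level at most $T^*$ is proper. By the same lemma, every free blocked state has level at least $T^*$ and flow at least $\kappa$.

If $\Phi\le\kappa$, Lemma 1 therefore excludes partial transfer. The least $\lambda$ with $F_{\mathcal G}(\lambda)\ge\Phi$ is at most $T^*$, so Lemma 3(a) provides a WE.

If $\Phi>\kappa$, the blocked state above is a WE, and it has the least flow and travel time among partially transferring WEs. Finally, a fully transferring WE with $T<T^*$ would give $\Phi\le F_{\mathcal G}(T)\le F^-_{\mathcal G}(T^*)\le\kappa$, a contradiction. ∎

**Remark 1.** On the parallel networks of [1], $\tau_p^*=\tau_p^S$. The quantity $\Phi-\kappa$ is then the largest untransferred flow in [1, Corollary 1], with the blocking route taken to minimize $\tau_p^S$.

## IV. The number of equilibrium travel times

A genericity assumption is needed even when $M=0$. In [1, Example 2] with $\Phi=1000$, the exogenous flow equals the capacity of the first route. Its queue can have any length, and every time between 3.75 and 11.25 minutes is an equilibrium travel time.

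Let $\mathbb A\subset\mathbb R$ be the field generated by the priorities. Let $\mathbb F$ be the field generated by the priorities, capacities and storages. Both are countable.

**Assumption 1.** (i) The capacities are linearly independent over $\mathbb A$. (ii) For distinct routes, $t_p-t_r\notin\mathbb F$. (iii) $\Phi$ is not a sum of capacities.

For a fixed graph and fixed priorities, this excludes a Lebesgue-null set of link parameters and exogenous flows.

**Theorem 2 (Upper bound).** *Under Assumption 1, the WEs of a merging network with $M$ merges have at most $2^{M+1}-1$ distinct travel times.*

To prove the theorem, we place a gate of capacity $g\in(0,\infty]$ at the exit of a subnetwork $H$. A *$g$-state* is a proper state with flow at most $g$ that is free unless its flow equals $g$. Let $A(H,g)$ be the set of levels of $g$-states, and $B(H,g)$ the set of levels of blocked $g$-states. We count the blocked levels that are not maximal:

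$$\beta(H,g)=\#\{\lambda\in B(H,g):\ \lambda<\lambda'\text{ for some }\lambda'\in A(H,g)\}.$$

Thus $|B(H,g)|\le\beta(H,g)+1$.

Call $g$ *admissible* for $H$ if it is infinite, or is positive and an $\mathbb A$-linear combination of capacities of links outside $H$. By Assumption 1(i), an admissible $g$ is not a sum of capacities of links in $H$.

**Lemma 5.** *Under Assumption 1, let $H$ be a branch or a pair with $n$ routes, and let $g$ be admissible. Then*

$$B(H,g)\subseteq\bigcup_{p\text{ in }H}(t_p+\mathbb F),\qquad \beta(H,g)\le2^n-2.\tag{3}$$

*Proof.* We use induction on the number of links and distinguish three cases.

**1) $H$ is the entry link $e$ of a route $p$.** A blocked $g$-state has level $t_p+D_e(\min\{g,c_e\})$, and no $g$-state has a higher level. This proves (3).

**2) $H$ is a subnetwork $H'$ followed by a link $e$.** The gate $g'=\min\{g,c_e\}$ is admissible for $H'$. In a $g$-state with flow below $g'$, link $e$ is neither queued nor full. Therefore every $g$-state of $H$ restricts to a $g'$-state of $H'$.

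If $g>c_e$ or $g>\max F_{H'}$, then $q_e=0$ in every $g$-state. Restriction preserves levels, and (3) follows.

Otherwise $g'=g$, and admissibility gives a route $k$ with $F^-_{H'}(t_k)<g<F_{H'}(t_k)$. We first prove the following claim.

*A proper free state of $H'$ at level $t_k$ with flow less than $F_{H'}(t_k)$ is not blocked.*

Move upstream along route $k$. We show that each subnetwork met is free, is at level $t_k$, and has flow less than its value of $F(t_k)$.

- If it is a branch, its last link is not queued and is below capacity. That link is not full, so the three properties pass to the part upstream.
- If it is a pair, let $G$ be the branch not containing $k$. No route of $G$ has free-flow time $t_k$, so its flow is $F_G(t_k)$ by Lemma 2. The three properties therefore pass to the other branch. Moreover, $t_k\notin B(G,\infty)$ by the induction hypothesis and Assumption 1(ii), so $G$ is not blocked.

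The process ends at the entry link of $k$, which is not full. This proves the claim.

Put $D=D_e(g)$ and

$$\mu(\lambda)=\begin{cases}\lambda,&\lambda\le t_k,\\ t_k,&t_k\le\lambda\le t_k+D,\\ \lambda-D,&\lambda\ge t_k+D.\end{cases}$$

By Lemma 2, a $g$-state of $H$ at level $\lambda$ is of one of three kinds.

- Its flow is below $g$. Then $q_e=0$, $H'$ is free, and $\lambda\le t_k$.
- Its flow is $g$ and $e$ is not full. Then $H'$ is free at level $t_k$, and $\lambda\in[t_k,t_k+D)$.
- Its flow is $g$ and $e$ is full. Then $H'$ is at level $\lambda-D\ge t_k$.

In all cases $H'$ is at level $\mu(\lambda)$. By the claim, $B(H,g)$ avoids $[t_k,t_k+D)$. Hence $\mu(\lambda)<\mu(\lambda')$ whenever $\lambda\in B(H,g)$ and $\lambda<\lambda'$. It follows that $\beta(H,g)\le\beta(H',g)$. Since $D\in\mathbb F$, both parts of (3) hold.

**3) $H$ is a pair of branches $G_1,G_2$.** Write $n_i$, $f_i$, $\alpha_i$ and $F_i$ for their numbers of routes, flows, priorities and functions $F$. If $g=\infty$, both branches are always free. Then $B(H,g)\subseteq B(G_1,g)\cup B(G_2,g)$ and $\beta(H,g)\le\beta(G_1,g)+\beta(G_2,g)$, which gives (3).

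Let $g$ be finite. Let $\nu_i$ be the least level with $F_i(\nu_i)\ge\alpha_ig$, or infinity if there is none. Route free-flow times are distinct, so we may label the branches such that $\nu_1<\nu_2$ or both are infinite.

Every $g$-state has $f_2\le\alpha_2g$. Otherwise its level would satisfy $\lambda\ge\nu_2>\nu_1$, giving $f_1<\alpha_1g\le F_1^-(\lambda)$. By Lemma 2, $G_1$ would not be free, and (S2) would force $f_1\ge\alpha_1g$, a contradiction.

By (S2), $f_2=\alpha_2g$ if $G_2$ is not free. Thus $G_2$ is always in an $\alpha_2g$-state.

The free-flow times of the routes of $G_2$ cut the real line into $n_2+1$ open intervals. At levels in one such interval $I$, Lemma 2 gives $f_2=\min\{F_2(\lambda),\alpha_2g\}$, which is constant on $I$. At these levels, $G_1$ is in a $g_I$-state for the admissible gate $g_I=g-f_2$.

Every level in $B(H,g)$ is therefore a cut point, or lies in $B(G_2,\alpha_2g)$, or lies in some $I\cap B(G_1,g_I)$. This proves the inclusion in (3). The numbers of non-maximal levels contributed are at most:

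- $n_2$ by the cut points;
- $2^{n_2}-2$ by $G_2$;
- $2^{n_1}-1$ by $G_1$ in each of the first $n_2$ intervals;
- $2^{n_1}-2$ by $G_1$ in the last interval, because every higher level lies in that same interval.

The total is $(n_2+1)2^{n_1}+2^{n_2}-4$. It is at most $2^{n_1+n_2}-2$, since

$$2^{n_1}(2^{n_2}-n_2-1)\ge2(2^{n_2}-n_2-1)\ge2^{n_2}-2.\qquad∎$$

*Proof of Theorem 2.* Let the branches entering the destination contain $M_1,M_2,\dots$ merges. They have $M_1+1,M_2+1,\dots$ routes. In a free state of $\mathcal G$, they are all free and at the same level. Hence

$$\beta(\mathcal G,\infty)\le\sum_j(2^{M_j+1}-2)\le2^{M+1}-2.$$

If a WE with travel time $T$ is fully transferring, then $F_{\mathcal G}(T)>\Phi$ by Lemma 2 and Assumption 1(iii). Free states at higher levels have flow above $\Phi$, so $T$ is the largest equilibrium travel time.

Thus any equilibrium travel time that is smaller than another belongs to a blocked state, and is counted by $\beta(\mathcal G,\infty)$. At most one further value remains. ∎

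**Remark 2.** For a fixed graph and fixed priorities, the parameters violating the bound form a semialgebraic set, by the Tarski–Seidenberg theorem. This set is null, so its closure is null too. The bound therefore holds on an open dense set of full measure.

## V. Lower bounds on freeways with on-ramps

**Theorem 3 (Tightness).** *Let $M\ge1$ and $N\ge M+2$. There is a merging graph with $M$ merges and $N$ routes with the following property. For any priorities, there is a nonempty open set of link parameters and exogenous flows, with $\Phi$ below the min-cut capacity, on which the WEs have exactly $2^{M+1}-1$ travel times.*

**Theorem 4 (Hardness of full transfer).** *Consider merging networks with binary-encoded rational data, priorities $1/2$, and $\Phi$ equal to the min-cut capacity. It is NP-hard to distinguish between the following cases:*

- *some WE is fully transferring;*
- *every WE transfers less than $2^{-N}\Phi$.*

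Both proofs use one construction, in which the ramps act as binary digits of the travel time.

### A. The construction

Fix an integer $n\ge1$ and numbers $P\ge2$, $0<\omega<P$ and $0<\varepsilon<\min\{\omega,P-\omega\}$.

The *freeway* is a branch whose route $0$ consists of links $m_1,\dots,m_{n+1}$. For $1\le i\le n$, route $i$ starts with an entry link $b_i$, followed by a ramp $o_i$ that merges with $m_i$. Let $\alpha\le1/2$ be the least priority, and set

$$a_i=2^{i-1}P,\qquad\theta_i=a_i-\omega,\qquad0<\rho\le\min\Bigl\{\frac\alpha4,\frac{\varepsilon}{9\cdot2^nP}\Bigr\}.$$

For any chosen $t_0>n$, use the following parameters. Unspecified storages need only satisfy $K_l>c_lt_l$.

| Link | Capacity | Free-flow time | Storage |
|---|---|---|---|
| $m_i$, $i\le n$ | $1/(1-\rho^{i+1})$ | $1$ | $a_i/\rho^i$ |
| $m_{n+1}$ | $1$ | $t_0-n$ | |
| $b_i$ | $1$ | $(i+\theta_i)/2$ | $2^nP$ |
| $o_i$ | $\rho^i$ | $(i+\theta_i)/2$ | |

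Route $0$ has free-flow time $t_0$, and route $i$ has free-flow time $t_0+\theta_i$.

For $\xi\in[0,1]^n$, let ramp $i$ carry $\rho^i\xi_i$ and let $m_{n+1}$ carry $1$. Then $m_i$ carries $1-Y_i$, where $Y_i=\sum_{j\ge i}\rho^j\xi_j\le2\rho$. Each ramp has a share at most $\rho/(1-2\rho)<\alpha$ of the flow at its merge.

When $m_i$ is full, its delay is

$$Q_i(\xi)=\frac{a_i}{\rho^i}\Bigl(\frac{Y_i}{1-Y_i}+\rho^{i+1}\Bigr).$$

Since $\xi_i\le Y_i/\rho^i\le\xi_i+2\rho$, we have $a_i\xi_i<Q_i\le a_i(\xi_i+9\rho)$. Therefore

$$Q_i=a_i\xi_i+\eta_i,\qquad\eta_i>0,\qquad\sum_i\eta_i<\varepsilon.\tag{4}$$

Write $\Lambda_i=Q_1+\dots+Q_i$.

**Lemma 6.** *Let $\xi\in[0,1]^n$ and $0\le y\le\Lambda_n(\xi)$. Put $y_i=\max\{0,y-\sum_{j>i}Q_j\}$. Suppose that, for $1\le i\le n$,*

$$\xi_i>0\Rightarrow y_i\ge\theta_i,\qquad\xi_i<1\Rightarrow y_i\le\theta_i.\tag{5}$$

*Then the freeway has a proper free state with flow $1$ at level $t_0+y$. It is blocked if $y=\Lambda_n(\xi)$.*

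*Proof.* Use the flows above. Take $q_{m_i}=y_i-y_{i-1}$, with $y_0=0$, and $q_{b_i}=\max\{0,y_i-\theta_i\}$. All other delays are zero.

If $m_i$ is queued, then $m_{i+1}$ is full, and $m_i$ has more than its priority share. If $b_i$ is queued, then $\xi_i=1$, so $o_i$ is full. Also, $q_{b_i}\le\Lambda_n<2^nP<D_{b_i}(\rho^i)$. Thus (S1) and (S2) hold.

Route $0$ takes time $t_0+y$, and route $i$ takes time $t_0+y+\max\{0,\theta_i-y_i\}$. Condition (5) gives (S4). If $y=\Lambda_n$, then $m_1$ is full. ∎

The next lemma shows that the attainable levels form a nearly periodic set.

**Lemma 7.** *(a) For every integer $1\le k<2^n$ and every $y\in[kP-\omega+\varepsilon,kP]$, the freeway has a proper free state with flow $1$ at level $t_0+y$.*

*(b) If it has a proper free state at level $t_0+y$ with $y>0$, then $y\in[kP-\omega,kP+\varepsilon]$ for some integer $k$.*

*Proof.* (a) Let $\xi$ be the binary digits of $k$, so that $kP=\sum_ia_i\xi_i<\Lambda_n$. If $\xi_i=0$, then $y_i\le\Lambda_i<a_i-P+\varepsilon<\theta_i$. If $\xi_i=1$, then (4) gives

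$$y_i\ge kP-\omega-\sum_{j>i}a_j\xi_j\ge\theta_i.$$

Lemma 6 applies.

(b) Put $y_j=q_{m_1}+\dots+q_{m_j}$. By (S4), $y_n\ge y>0$, so route $0$ has a first queued link $m_i$. A full link $m_j$ with $j\le n$ is queued, because its flow is at most $1<c_{m_j}$. By (S2), all links after $m_i$ are therefore full. In particular, $m_{n+1}$ carries $1$, and the flows are those of some $\xi\in[0,1]^n$.

Route $0$ carries flow $1-Y_1>0$, so $y_n=y$. No ramp has its priority share, so no ramp is queued. If $\xi_j>0$, then (S4) gives $y_j=\theta_j+q_{b_j}\ge\theta_j$. If $0<\xi_j<1$, then $o_j$ is not full, so $y_j=\theta_j$.

We show by induction on $j\ge i$ that $y_j\in[kP-\omega,\ kP+\eta_1+\dots+\eta_j]$ for some integer $k$.

- If $0<\xi_j<1$, then $y_j=a_j-\omega$.
- If $j=i$ and $\xi_i=0$, then $0\le y_i\le\eta_i$.
- If $j=i$ and $\xi_i=1$, then $a_i-\omega\le y_i\le a_i+\eta_i$.
- If $j>i$ and $\xi_j\in\{0,1\}$, then $y_j=y_{j-1}+a_j\xi_j+\eta_j$.

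Each $a_j$ is a multiple of $P$, so the assertion holds in every case. Taking $j=n$ proves (b). ∎

### B. Attaining the bound

*Proof of Theorem 3.* Take $n=M$, $P=2$, $\omega=1$ and $\varepsilon=1/4$, so that $a_i=2^i$ and $\theta_i=2^i-1$. Add $N-M-1$ direct routes with capacity $2$ and free-flow times above $t_0+2^{n+1}$. Let $\Phi=2$; the min-cut capacity is at least $3$.

We apply Lemma 6 with $y=\Lambda_n$, so that $y_i=\Lambda_i$. With the direct routes empty, each $\xi$ satisfying (5) gives a partially transferring WE with travel time $t_0+\Lambda_n(\xi)$. The remainder of the proof has three parts.

1. *Even values.* For $0\le k<2^n$, let $\xi^k$ be the binary digits of $k$. If $\xi_i^k=1$, then $\Lambda_i>2^i>\theta_i$. If $\xi_i^k=0$, then $\Lambda_i<2^i-2+1/4<\theta_i$. Thus (5) holds, and $\Lambda_n$ is within $1/4$ of $2k$.

2. *Odd values.* For $1\le k<2^n$, let $i$ be the least index with $\xi_i^k=1$, and vary only that coordinate. We have $\Lambda_i<1/4$ at $\xi_i=0$ and $\Lambda_i>2^i$ at $\xi_i=1$. By continuity, some intermediate value gives $\Lambda_i=\theta_i$. For $j<i$, we have $\Lambda_j<1/4<\theta_j$. For $j\ge i$, (4) gives
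$$0\le\Lambda_j-\Bigl(\sum_{r\le j}2^r\xi_r^k-1\Bigr)<\frac14.$$
For $j>i$, the sum is at least $2^j+2$ if $\xi_j^k=1$, and at most $2^j-2$ otherwise. Thus (5) holds, and $\Lambda_n$ is within $1/4$ of $2k-1$.

3. *Perturbations.* We have found $2^{n+1}-1$ distinct travel times. For nearby parameters, let $m_{n+1}$ carry its capacity and let $o_i$ carry $c_{o_i}\xi_i$. Define $Q_i$ as the resulting full delay, and $\theta_i$ as the difference between the free-flow times of routes $i$ and $0$. These quantities change uniformly little for $\xi\in[0,1]^n$. The capacity, share and storage inequalities used in Lemma 6 are strict, so they persist. The comparisons with $\theta_j$ in parts 1 and 2 have slack at least $1/2$, except for the equality obtained by continuity, which is obtained again in the same way. Hence all the WEs persist, with distinct travel times.

Intersecting this neighbourhood with the open dense set of Remark 2 proves the theorem. ∎

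The exponential growth does not depend on the priority rule.

**Proposition 1.** *Replace (1) by any continuous map $(d,d',s)\mapsto(f,f')$ satisfying $0\le f\le d$, $0\le f'\le d'$ and $f+f'=\min\{d+d',s\}$. For every $M\ge1$, some merging network with $M$ merges, and $\Phi$ below its min-cut capacity, has at least $2^M$ equilibrium travel times.*

*Proof.* Use the network of Theorem 3. At $(1,1,1)$, one input of the rule receives at least $1/2$; assign that input to the ramps. Choose $\rho$ so small that it receives at least $1/4$ whenever all three arguments are within $2\rho$ of $1$. After $o_i$, insert a link with capacity $1$ and free-flow time $\rho^i/2$, and reduce $t_{b_i}$ by the same amount.

For $\xi\in\{0,1\}^n$, keep the densities on route $0$ from part 1 above. If $\xi_i=0$, leave route $i$ empty up to its merge. If $\xi_i=1$, raise the density of the new link from zero to its critical value, where its demand is $1$. Its outflow moves continuously from zero to at least $1/4$, so it equals $\rho^i$ at some density. In both cases, $m_i$ receives the rest of the downstream supply, as before.

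The new link has supply $1$ and travel time at most $(\rho^i/2)/\rho^i=1/2$. When it is used, subtract its delay from $q_{b_i}=\Lambda_i-\theta_i>1$. All route times are unchanged, so the $2^n$ WEs remain. ∎

### C. Hardness of full transfer

We use the NP-completeness of *Simultaneous Incongruences* [11], [12, Problem AN2]. An instance consists of binary-encoded integers $1\le r_j\le P_j$, for $j=1,\dots,J$. The question is whether some integer $X$ satisfies $X\not\equiv r_j\pmod{P_j}$ for every $j$. We may assume that $P_j\ge2$.

*Proof of Theorem 4.* Let $\Pi=\prod_jP_j$, and let $n$ be the least integer with $2^n>\Pi$. For each $j$, connect the origin to the destination by a freeway with $n$ ramps and

$$P=P_j,\quad\omega=P_j-\tfrac32,\quad\varepsilon=\tfrac18,\quad\rho=\frac1{72\cdot2^nP_j},\quad t_0=n+r_j-\tfrac34.$$

Add one bypass route, so that $N=J(n+1)+1$, and put $W=2^NJ$. The bypass has free-flow time $n+\Pi$. It consists of a link of capacity $2W$ followed by a link of capacity $W$. Give its first link enough storage that $D(W)\ge\Pi$.

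The min-cut capacity is $\Phi=J+W$. All data have polynomial encoding length.

Suppose the incongruences have a solution. By periodicity, they have one with $\Pi<X\le2\Pi$. For each $j$, put $k=\lceil(X-r_j)/P_j\rceil$. Then $1\le k\le\Pi<2^n$ and

$$X-r_j+\tfrac34\in\bigl[kP_j-P_j+\tfrac74,\ kP_j-\tfrac14\bigr].$$

By Lemma 7(a), each freeway has a proper free state with flow $1$ at level $n+X$. The bypass carries $W$ at the same level, with delay $X-\Pi$ on its first link. Together, these states form a fully transferring WE.

Conversely, suppose a WE with travel time $T$ uses the bypass. Then $T\ge n+\Pi$, which exceeds $t_0$ in every freeway. For each $j$, Lemma 7(b) gives an integer $k$ with

$$T-n-r_j\in\bigl[(k-1)P_j+\tfrac34,\ kP_j-\tfrac58\bigr].$$

This number is more than $1/2$ away from every multiple of $P_j$. An integer nearest to $T-n$ therefore solves all the incongruences.

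If there is no solution, no WE uses the bypass, and every WE transfers at most $J<2^{-N}\Phi$. ∎

**Remark 3 (Comparison with [1]).** On a generic parallel network, asking whether some WE is fully transferring is the same as asking whether all are. On merging networks the two questions separate. The first is NP-hard, while the second reduces to the polynomial-time test $\Phi\le\kappa$.

## VI. Concluding remarks

We have determined how far the equilibrium analysis of [1] extends when routes merge. Its description of the least transferring equilibrium survives, with the saturated route time replaced by a least fixed point. Essential uniqueness becomes the sharp generic bound $2^{M+1}-1$, and deciding the existence of a fully transferring equilibrium becomes NP-hard.

Three limitations suggest further work. The constructions use capacities and storages spread over exponentially many orders of size, so Theorem 4 does not establish strong NP-hardness. Theorems 1 and 2 do not cover networks with interior diverges. Finally, the analysis is static and does not determine which equilibria a route-adjustment process would select.
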